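# A short convergence proof for the reduced Newton–Midpoint methods for systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cordero, Hueso, Martínez and Torregrosa proved that their reduced Newton–Midpoint methods converge locally with order at least 4, and that one of them has order at least 5. We give a short proof, which applies one elementary estimate to each of the three steps of the method. We assume that the Jacobian matrix is continuous near the root, is nonsingular at the root, and has there a first-order expansion with quadratic remainder. This covers every nonsingular root of a $C^3$ function. An example shows that the orders cannot be improved in general.

*Keywords:* Nonlinear systems; Newton's method; Midpoint method; Convergence order

## 1. Introduction

The order of an iterative method for a nonlinear system $F(x)=0$ can be doubled by appending a Newton step, at the price of a new Jacobian matrix. Cordero, Hueso, Martínez and Torregrosa [1] avoided this cost for Traub's Midpoint method [2] by combining the two Jacobian matrices already available. Writing $J_F$ for the Jacobian matrix of $F$, their family is

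$$
\begin{aligned}
y^{(k)}&=x^{(k)}-\tfrac12 J_F(x^{(k)})^{-1}F(x^{(k)}),\\
z^{(k)}&=x^{(k)}-J_F(y^{(k)})^{-1}F(x^{(k)}),\\
x^{(k+1)}&=z^{(k)}-\bigl(\alpha J_F(x^{(k)})+\beta J_F(y^{(k)})\bigr)^{-1}F(z^{(k)}).
\end{aligned}\tag{1}
$$

Their main result [1, Theorem 2.2] concerns a nonsingular root of a sufficiently differentiable $F$. It gives order 4 when $\alpha+\beta=1$, and order 5 for the method RNM defined by $\alpha=-1$, $\beta=2$. The proof differentiates the iteration function four times in coordinates and takes the cubic order of the Midpoint method as known. Scalar fifth-order methods of this type appear in [3].

A more compact technique expands $F$, $J_F$ and the inverse matrices in multilinear Taylor series and computes the error equation (see [4,5]). It also underlies general procedures for raising the order from $p$ to $p+2$ (see [6,7]). Other analyses of fifth-order methods work with norm estimates. They give semilocal convergence by recurrence relations [8], local convergence under hypotheses on the first derivative [9], and the order itself under hypotheses on derivatives of low order [10].

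Here we compute no error equation. Each step of (1) multiplies an error by the difference between the matrix it uses and the mean of $J_F$ on the segment to the root, and it suffices to know both matrices to first order. No inverse is expanded, the iteration function is never differentiated, and the order of the Midpoint method is obtained along the way.

The identity behind this is the classical one for Newton-like methods (see [11]). The interpretation of the Midpoint method as a quadrature rule is also known (see [12]), and the use of low smoothness is not new either. Our contribution is the reduction of the whole theorem to three uses of one inequality. The proofs depend on none of the cited works; [3,4,6–12] are cited for attribution, without a comparison against their full texts.

As in [1], order $p$ means order at least $p$, and convergence is local.

**Definition 1.1.** A method *converges to $\bar x$ with order $p>1$* if there is $M>0$ such that, for every $x^{(0)}$ close enough to $\bar x$, the iterates are defined, tend to $\bar x$, and satisfy
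$$\|x^{(k+1)}-\bar x\|\le M\|x^{(k)}-\bar x\|^p,\qquad k\ge0 .$$

It is enough to show that the iteration function $G$ is defined and satisfies $\|G(x)-\bar x\|\le M\|x-\bar x\|^p$ on some ball about $\bar x$. Indeed, if the radius $\delta$ is reduced until $M\delta^{p-1}\le\frac12$, the iterates stay in the ball and the error is at least halved at every iteration.

Section 2 contains the estimate and the convergence proofs. In Section 3 two examples show that the orders are attained and that $C^2$ regularity would not suffice.

## 2. Description of the method and convergence analysis

We fix a norm on $\mathbb R^n$ and use the induced norm for matrices. The phrase "sufficiently differentiable" of [1] is replaced by the following hypothesis.

**(H)** The function $F:D\subseteq\mathbb R^n\to\mathbb R^n$ is $C^1$ on an open neighborhood $D$ of a zero $\bar x$, the matrix $J_F(\bar x)$ is nonsingular, and there is a linear map $L:\mathbb R^n\to\mathbb R^{n\times n}$ such that
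$$J_F(\bar x+u)=J_F(\bar x)+L(u)+O(\|u\|^2)\qquad (u\to0).$$

By Taylor's formula, this expansion holds if $F$ is $C^3$, or if $F''$ is Lipschitz near $\bar x$. It therefore holds in the setting of [1], whose proof uses higher derivatives.

Replacing $F$ by $u\mapsto J_F(\bar x)^{-1}F(\bar x+u)$ preserves (H). It merely translates Newton's iterates and those of (1), because the constant matrix cancels in every step. In the proofs we may thus take $\bar x=0$ and $J_F(0)=I$. Then there are $r,K>0$ such that

$$\|J_F(u)-I-L(u)\|\le K\|u\|^2\qquad(\|u\|\le r).\tag{2}$$

**Lemma 2.1.** *Assume (H), normalized as in (2). If $\|u\|\le r$ and $\|B-I\|\le\frac12$, then the matrix $B$ is nonsingular and*

$$\|u-B^{-1}F(u)\|\le 2\Bigl(\bigl\|B-I-\tfrac12L(u)\bigr\|+K\|u\|^2\Bigr)\|u\|.\tag{3}$$

**Proof.** By (2),
$$F(u)=\int_0^1J_F(tu)\,u\,dt=\bigl(I+\tfrac12L(u)+R\bigr)u$$
for a matrix $R$ with $\|R\|\le K\|u\|^2$. The Neumann series shows that $B^{-1}$ exists and $\|B^{-1}\|\le2$. Now take norms in
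$$u-B^{-1}F(u)=B^{-1}\bigl(B-I-\tfrac12L(u)-R\bigr)u.\qquad\square$$

For completeness we first recover the composition result [1, Theorem 2.1]. It is not needed afterwards.

**Theorem 2.1.** *Assume (H), and let $\Phi$ satisfy $\Phi(x)-\bar x=O(\|x-\bar x\|^p)$ near $\bar x$, with $p>1$. Then $\Phi$ followed by a Newton step converges to $\bar x$ with order $2p$.*

**Proof.** Take $u=\Phi(x)$ and $B=J_F(u)=I+O(\|u\|)$ in (3). The new error is $O(\|u\|^2)=O(\|x\|^{2p})$. $\square$

We now prove the main theorem.

**Theorem 2.2.** *Assume (H) and $\alpha+\beta=1$. Then method (1) converges to $\bar x$ with order 4. For $\alpha=-1$ and $\beta=2$ it converges with order 5.*

**Proof.** Let $y$, $z$ and $G(x)$ be the three points that (1) produces from $x$, and put $e=\|x\|$. All $O$-terms refer to $x\to0$. We apply Lemma 2.1 three times. Each time $u=O(e)$ and $B=I+O(e)$, so for small $e$ the lemma applies and the step is defined.

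*First step: $u=x$, $B=J_F(x)$.* Here $B-I-\frac12L(x)=O(e)$, so (3) gives $w:=x-J_F(x)^{-1}F(x)=O(e^2)$. Hence $y=\frac12(x+w)=\frac12x+O(e^2)$, and (2) yields

$$J_F(y)=I+\tfrac12L(x)+O(e^2).\tag{4}$$

*Second step: $u=x$, $B=J_F(y)$.* By (3) and (4), $z=O(e^3)$.

*Third step: $u=z$, $B=\alpha J_F(x)+\beta J_F(y)$.* By (2), (4) and $\alpha+\beta=1$,
$$B=I+\bigl(\alpha+\tfrac\beta2\bigr)L(x)+O(e^2).$$
Since $z$ and $L(z)$ are $O(e^3)$, inequality (3) gives a constant $C$, independent of $x$, such that

$$\|G(x)\|\le C\Bigl(\bigl|\alpha+\tfrac\beta2\bigr|\,e+e^2\Bigr)e^3.\tag{5}$$

The right-hand side is $O(e^4)$, and it is $O(e^5)$ when $\alpha=-1$ and $\beta=2$. The observation after Definition 1.1 completes the proof. $\square$

The proof also explains the coefficients of RNM. Up to $O(e^2)$, the point $y$ is the midpoint of $x$ and $\bar x$, so $2J_F(y)-J_F(x)$ is the linear extrapolation of the Jacobian matrix to the root. Finite dimension plays no role: the argument holds unchanged between Banach spaces, provided that $L$ and $J_F(\bar x)^{-1}$ are bounded.

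## 3. Numerical results

We consider two scalar equations with root $0$, for which one iteration can be analyzed by hand. Applying them in each coordinate, with starting point $(t,0,\dots,0)^T$, gives examples in every dimension. We write $w$, $y$, $z$ and $B$ for the quantities in the proof of Theorem 2.2, with $B$ taken from the third step.

**(a)** Let $f(t)=t+t^2$ and $\alpha+\beta=1$. Direct substitution gives

$$w=\frac{t^2}{1+2t},\qquad z=\frac{t^3}{1+3t+3t^2},\qquad B=1+(2\alpha+\beta)t+\beta w,\qquad G(t)=\frac{(B-1-z)\,z}{B}.$$

Thus $G(t)=(2\alpha+\beta)t^4+O(t^5)$. The leading coefficient vanishes only for RNM, and in that case $G(t)=2t^5+O(t^6)$. Both orders in Theorem 2.2 are therefore attained, and RNM is the only member of the family $\alpha+\beta=1$ that has order 5 for every $F$ satisfying (H). Table 1 lists some values obtained from these formulas.

**Table 1.** The quotient $G(t)/t^p$ for example (a), rounded to three decimals.

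| $(\alpha,\beta)$ | $p$ | $t=10^{-1}$ | $t=10^{-2}$ | $t=10^{-3}$ | Limit |
|---|---|---|---|---|---|
| $(1,0)$ | 4 | 1.248 | 1.903 | 1.990 | 2 |
| $(0,1)$ | 4 | 0.730 | 0.970 | 0.997 | 1 |
| $(-1,2)$ | 5 | 1.177 | 1.893 | 1.989 | 2 |

**(b)** Let $f(t)=t+t|t|^s$ with $1<s<2$. This function is $C^2$ but does not satisfy (H). For RNM, as $t\to0$, we have $y\sim t/2$ and

$$z\sim\bigl((s+1)2^{-s}-1\bigr)\,t|t|^s,\qquad B-1\sim(s+1)\bigl(2^{1-s}-1\bigr)|t|^s .$$

Both coefficients are nonzero because $s>1$. Since $G(t)=(B-1-|z|^s)z/B$, it follows that $|G(t)|\sim c\,|t|^{2s+1}$ for some $c>0$. The order is then exactly $2s+1<5$, and it is below 4 when $s<\frac32$. So the differentiability required in (H) cannot be relaxed to continuity of the second derivative.
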